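# A Square-Root Law for Power Allocation among Equal-Capacity Companies in Multi-Period Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand response model of Alshehri, Liu, Chen and Başar, companies spread a fixed capacity over identical periods and sell it to consumers with logarithmic utilities and fixed budgets. The known equilibrium allocation is flat, but it is derived from a demand formula that can become negative when budgets differ. We ask which load curve competition produces when consumers can be priced out of a period. We answer this for two or more companies of equal capacity, arbitrary positive budgets, and no minimum energy needs. One schedule, independent of the number of companies, guarantees an equal share of the revenue against any behavior of the rivals. Its supply in a period is proportional to the square root of the population buying in that period, and its durations are determined by the capacity and the Lorenz curve of the budgets. It is the unique equilibrium schedule whenever the division of the horizon permits these durations. On arbitrary uniform divisions, all equilibria converge to it as the number of periods grows with the capacity per period fixed. For $N$ consumers with identical preferences, the schedule is flat if budgets differ by a factor of at most nine, and its peak-to-average ratio never exceeds $\sqrt N$. Both bounds are sharp.

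## I. Introduction

Demand response is meant to flatten load, so it matters whether competing sellers want a flat load themselves. Maharjan et al. [2] modeled several companies selling to budget-constrained consumers as a Stackelberg game. Alshehri et al. [1] extended the model to many periods and added an earlier stage in which each company allocates its capacity over time. Theorem 3 of [1] states that the equal split is the unique Nash equilibrium of that stage.

That theorem uses the interior solution of the consumer's problem. If a company makes one period scarce enough, however, poorer consumers stop buying in it, and the company can charge the others a premium. The closed-form payoff of [1] misses this, because it assigns the excluded consumers negative demands. We ask: *what load curve does a given distribution of budgets produce?*

The incentive to exclude is known in economics. A monopolist with nonconcave revenue gains from using several prices [3], [4]. Closest to our subject, Foellmi and Zweimüller [5] show that high inequality between rich and poor households splits monopolistically competitive firms into mass producers and exclusive producers. Such firms are individually negligible. In [1], a deviating company changes every consumer's marginal utility of money, and hence every price. Zhang and Ghanem [6] study equal-capacity firms that allocate across markets, but with separable concave revenues, and both properties fail here. Recent work treats competitive electricity markets with budgets [7], peaks caused by strategic consumers [8], and pricing games with budgets, where pure equilibria often fail to exist [9]. To our knowledge, the allocation game of [1] has not been solved with nonnegative demands.

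We solve it for equal capacities, exactly when the periods can accommodate the equilibrium durations and asymptotically otherwise. Although the payoffs are not concave, a pure schedule secures a $1/K$ share of the revenue against any $K-1$ rivals. Obtaining equilibrium from an unbeatable strategy is a classical idea [10], [11]. Our contribution is to find the strategy and to prove the inequality behind it (Lemma 3). As consequences, we obtain an exact condition for the schedule to be flat, a four-consumer counterexample to the equal split, and a sharp bound on the peaks.

Sections II and III give the solution concepts and the model. Section IV determines prices, and Section V solves the allocation game. Asymptotic regimes, examples and unequal capacities follow in Sections VI–VIII, and Section IX concludes. All proofs are in the Appendix.

## II. Preliminaries from Game Theory

Consider a game in which player $k$ chooses an action $a_k$ and receives $\pi_k(a_k,a_{-k})$.

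**Definition 1.** A profile is an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by deviating alone. For $\varepsilon=0$ it is a *pure Nash equilibrium*.

**Definition 2.** A random profile $a$ is a *coarse correlated equilibrium* (CCE) if $\mathbb E\,\pi_k(a)\ge \mathbb E\,\pi_k(a_k',a_{-k})$ for every $k$ and every fixed action $a'_k$.

Pure and mixed Nash equilibria are CCEs. We use Glicksberg's theorem [12]: a game with finitely many players, compact metric action sets and continuous payoffs has a mixed Nash equilibrium.

## III. Formulation of a Mathematical Model

There are $K\ge2$ companies, $T$ periods and $N$ consumers. We call a pair $i=(k,t)$ a *good*, and write $y_+=\max(y,0)$.

### A. Consumer-Side

Consumer $n$ has a budget $B_n>0$ and parameters $\gamma_n>0$, $\zeta_n\ge1$, and solves

$$\max_{d_n\ge0}\ \gamma_n\sum_i\ln(\zeta_n+d_{n,i})\quad\text{subject to}\quad\sum_ip_id_{n,i}\le B_n.\tag{1}$$

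This is the problem of [1] without the minimum energy constraint, which is assumed there not to bind. Put

$$B=\sum_nB_n,\qquad Z=\sum_n\zeta_n,\qquad b_n=\frac{B_n/\zeta_n}{B/Z},\qquad \langle y\rangle=\frac1Z\sum_n\zeta_ny_n .$$

Thus $\langle b\rangle=1$. When all $\zeta_n$ are equal, $\langle\cdot\rangle$ is the population average and $b_n$ is the budget relative to the mean.

### B. Company-Side

Company $k$ chooses supplies $G_k(t)\ge0$ with $\sum_tG_k(t)\le G_k^{\rm total}$. As in the allocation game of [1], it is then paid at the market-clearing prices. Write

$$x_{(k,t)}=\frac{G_k(t)}Z,\qquad g_k=\frac{G_k^{\rm total}}{TZ}>0,\qquad g=\frac1K\sum_kg_k .$$

Payoffs do not depend on how a company orders its periods. We therefore describe its action by a *schedule*: the finitely supported probability measure $\mu_k$ on $[0,\infty)$ that records the fraction of the horizon spent at each supply level $x$. A schedule is feasible if its mean is at most $g_k$.

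In the game $\Gamma_T$ of [1], the fractions are multiples of $1/T$. We also consider the game $\Gamma_\infty$, in which they are arbitrary. Schedules are compared by

$$\operatorname{dist}(\mu,\mu')=\int_0^\infty\big|\mu((y,\infty))-\mu'((y,\infty))\big|\,dy .$$

The following is in force in Sections V–VII.

**Assumption 1.** All capacities are equal: $g_k=g$ for every $k$.

## IV. Demand Selection and Prices (Stackelberg Game)

Measure prices in units of $B/(ZKT)$ and give each good the weight $\nu_i=1/(KT)$. Goods with zero supply are not on offer and earn nothing. The optimality conditions of (1) give $d_{n,i}=\zeta_n(w_n/p_i-1)_+$ for a *water level* $w_n$. The budget and clearing conditions become

$$\Phi(w_n)=b_n,\qquad\text{where }\ \Phi(y)=\sum_{i:\,x_i>0}\nu_i(y-p_i)_+,\tag{2}$$

$$h(p_i)=p_ix_i=:r_i,\qquad\text{where }\ h(y)=\langle(w-y)_+\rangle .\tag{3}$$

The revenue of company $k$ is $\pi_k=B\sum\nu_ir_i$, summed over its goods. In $\Gamma_\infty$ we use the same equations, with an atom of $\mu_k$ of mass $\tau$ counting as a good of weight $\tau/K$. Unless all supplies vanish, $\sum_i\nu_ir_i=1$, so the revenues add up to $B$.

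**Lemma 1.** *Fix the weights, and let $x\ne0$.*

1. *Equations (2)–(3) have a unique solution with positive prices.*
2. *Each $r_i$ is continuous in $x$ and nonincreasing in the supplies of the other goods.*
3. *No company can raise its revenue by changing its prices while keeping the demand for each of its goods within supply.*

Goods with equal supplies have equal prices. Hence $w$ depends only on the *pooled schedule* $\nu=\frac1K\sum_k\mu_k$.

**Remark 1.** The formulas of [1] are (2)–(3) without the positive parts. For a good with zero supply they give demands that sum to zero, and some of these are negative unless all $b_n$ coincide. Theorem 3 of [1] therefore concerns a payoff that differs from $\pi_k$ on part of the action space. □

## V. Power Allocation (Nash Game)

### A. The Square-Root Schedule

Let $b^{(1)}<\dots<b^{(J)}$ be the distinct values of $b_n$, which define the consumer *classes*, and let $b^{(0)}=0$. Put

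$$s_j=\langle \mathbf 1_{b\ge b^{(j)}}\rangle,\qquad \sigma_j=\sqrt{s_j},\qquad \ell_j=\langle b\,\mathbf 1_{b<b^{(j)}}\rangle .$$

The poorest fraction $1-s_j$ of the population holds the fraction $\ell_j$ of the money. So the points $(1-s_j,\ell_j)$ lie on the Lorenz curve, with $\sigma_1=1$ and $\ell_1=0$. For a probability vector $\rho\in\mathbb R^J$, define

$$\bar\sigma=\sum_j\rho_j\sigma_j,\qquad \kappa=\frac{\bar\sigma}{g+\bar\sigma^2},\qquad f(\sigma)=\kappa\sum_j\rho_j\frac{(\sigma_j-\sigma)_+^2}{\sigma_j}.\tag{4}$$

**Definition 3.** The vector $\rho$ is *balanced* if

$$f(\sigma_j)\le\ell_j\ \text{ for all }j,\quad\text{with equality whenever }\rho_j>0 .\tag{5}$$

Its *square-root schedule* $\mu^*$ spends the fraction $\rho_j$ of the horizon at the level

$$x_j^*=g\sqrt{s_j}\,/\,\bar\sigma .\tag{6}$$

The mean of $\mu^*$ is $g$. Note that $K$ does not appear in (4)–(6).

**Lemma 2.** *A balanced vector exists, and every balanced vector has $\rho_1>0$.*

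**Remark 2.** Let $W_j=\langle w\,\mathbf 1_{b\ge b^{(j)}}\rangle$. With the water levels frozen, a good with supply $x$ earns $\max_jW_jx/(x+s_j)$, a maximum of concave functions. A line $c+\lambda x$ can be tangent to the $j$th of them only at $x=\sqrt{cs_j/\lambda}$. This suggests (6). It does not establish an equilibrium, because a deviation moves the water levels. □

### B. Existence and Uniqueness of Nash Equilibrium

The next lemma controls the water levels under every possible deviation.

**Lemma 3.** *Let $\rho$ be balanced. For every pooled schedule $\nu$ with mean in $(0,g]$,*

$$\Theta(\nu):=\frac{\big(\sum_j\rho_j\sqrt{W_j}\big)^2}{1+\bar\sigma^2/g}\ \ge\ 1 .\tag{7}$$

*If $\Theta(\nu)\to1$ along a sequence of such schedules, then $\operatorname{dist}(\nu,\mu^*)\to0$. In particular, $\Theta(\nu)=1$ only if $\nu=\mu^*$.*

**Theorem 1.** *The balanced vector $\rho$ is unique. Under Assumption 1, consider $\Gamma_\infty$, or $\Gamma_T$ with all $T\rho_j$ integers.*

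1. *A company that plays $\mu^*$ earns at least $B/K$, whatever its rivals do. It earns strictly more unless their average schedule is $\mu^*$.*
2. *The profile $(\mu^*,\dots,\mu^*)$ is the unique pure Nash equilibrium. In $\Gamma_T$ it is also the unique CCE.*
3. *At this equilibrium, a good with supply $x_j^*$ is bought by exactly the classes $j,\dots,J$, at the price $\kappa\,(\bar\sigma/g+1/\sigma_j)$.*

**Remark 3.** The theorem determines each company's load-duration curve, but not the timing of its peaks. If all companies order their periods alike, the system load has the same shape as $\mu^*$. □

### C. When the Equilibrium Is Flat

**Theorem 2.** *Under Assumption 1, the following hold for every $K\ge2$.*

1. *The schedule $\mu^*$ is flat if, and only if,*
$$(1+g)\,\ell_j\ge(1-\sqrt{s_j})^2\quad\text{for all }j.\tag{8}$$
*In that case the equal split is the unique CCE of $\Gamma_T$, whatever the value of $T$.*
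2. *Let $T\ge3$ and $(KT-1)\,b^{(1)}>1$. If $(1+g)\ell_j<\frac{T-2}{T-1}(1-\sqrt{s_j})^2$ for some $j$, then the equal split is not a Nash equilibrium of $\Gamma_T$.*
3. *Condition (8) holds whenever $b^{(J)}\le9\,b^{(1)}$. The constant is sharp: for budgets $(1,1,1,\omega)$ with $\omega>9$, $\zeta_n=1$ and any fixed $G^{\rm total}$, the equal split is not a Nash equilibrium once $T$ is large enough.*

Beyond this threshold, budget inequality alone can produce any shape.

**Theorem 3.** *Every schedule with positive levels and mean $g$ is the square-root schedule of some population $(B_n,\zeta_n)_n$.*

## VI. Asymptotic Regimes

### A. When the Number of Periods Grows

For a given $T$, the durations $\rho_j$ need not be multiples of $1/T$. This ceases to matter as $T$ grows.

**Theorem 4.** *Under Assumption 1, every $\Gamma_T$ has a mixed Nash equilibrium. Fix $K$, $g$ and the population, and choose any CCE of $\Gamma_T$ for each $T$. Then, for every company $k$,*

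$$\lim_{T\to\infty}\mathbb E\operatorname{dist}(\mu_k,\mu^*)=0 .$$

### B. When the Number of Consumers Grows

Since $\rho_1>0$, the peak-to-average ratio of $\mu^*$ is $1/\bar\sigma$.

**Theorem 5.** *Fix $g$ and $N\ge2$, and let all $\zeta_n$ be equal. The supremum of the peak-to-average ratio of $\mu^*$ over all budgets is $\sqrt N$.*

## VII. Case Studies

### A. Two Classes

Let $J=2$, $\sigma=\sigma_2$ and $\ell=\ell_2$, and suppose that (8) fails. Then both levels are used, and (5) shows that $\bar\sigma$ is the positive root of

$$(1-\sigma-\ell)\,\bar\sigma^2-\sigma(1-\sigma)\,\bar\sigma-g\ell=0 .$$

Each company serves everybody for the fraction $\rho_1=(\bar\sigma-\sigma)/(1-\sigma)$ of the horizon. It serves only the richer class for the rest.

### B. Four Consumers and Two Periods

Take $K=T=2$, $\gamma_n=\zeta_n=1$, budgets $(1,1,1,27)$ and $G^{\rm total}=3$. Then $g=3/8$, $\sigma=1/2$ and $\ell=1/10$, which gives $\bar\sigma=3/4$ and $\rho=(1/2,1/2)$. In every equilibrium, each company therefore sells $2$ units in one period and $1$ in the other.

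The table uses the original money units. It can be checked from $\sum_i(w_n-p_i)_+=B_n$ and $\sum_n(w_n-p_i)_+=p_iG_i$.

| $G_1$ | $G_2$ | Prices of 1 | Prices of 2 | $w$ (poor, rich) | $\pi_1$ |
|---|---|---|---|---|---|
| $(\frac32,\frac32)$ | $(\frac32,\frac32)$ | $5,\ 5$ | $5,\ 5$ | $\frac{21}4,\ \frac{47}4$ | $15$ |
| $(2,1)$ | $(\frac32,\frac32)$ | $\frac{671}{147},\ \frac{872}{147}$ | $\frac{244}{49},\ \frac{244}{49}$ | $\frac{326}{63},\ \frac{1744}{147}$ | $15+\frac3{49}$ |
| $(2,1)$ | $(2,1)$ | $\frac92,\ 6$ | $\frac92,\ 6$ | $5,\ 12$ | $15$ |

In the first row all demands are positive, so the formulas of [1] are valid at the equal split itself. The second row nevertheless shows a profitable deviation from it.

## VIII. Generalizations

Lemma 3 involves only the pooled schedule, so it also applies to unequal capacities. Let $\rho$ be balanced for the average capacity $g$, and let $\mu_k^*$ be $\mu^*$ with its levels multiplied by $g_k/g$. Define

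$$\underline\pi_k=\frac BK\cdot\frac{1+\bar\sigma^2/g}{1+\bar\sigma^2/g_k},\qquad \eta=\frac{g}{g+\bar\sigma^2}\cdot\frac1K\sum_k\Big(\frac{g_k}g-1\Big)^2 .$$

**Theorem 6.** *Consider $\Gamma_\infty$, or $\Gamma_T$ with all $T\rho_j$ integers, with arbitrary positive capacities. The schedule $\mu_k^*$ earns at least $\underline\pi_k$ whatever the rivals do. The profile $(\mu_k^*)_k$ is an $\eta B$-Nash equilibrium. At every Nash equilibrium, $\underline\pi_k\le\pi_k\le\underline\pi_k+\eta B$.*

## IX. Conclusion and Research Directions

Competition among equal-capacity companies flattens load when budgets are moderately unequal. When (8) fails and the horizon is finely divisible, the same competition makes each company create peaks, although all periods are identical.

We have not determined the exact equilibria for unequal capacities, or for values of $T$ that do not accommodate $\rho$. The effect of binding minimum energy needs on the allocation game is also not treated here.

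## X. Appendix

### A. Proof of Lemma 1

Consider, with the sum taken over the goods on offer,

$$\Psi(w,p)=2\langle bw\rangle-\sum_i\nu_i\big[\langle(w-p_i)_+^2\rangle+x_ip_i^2\big].$$

The sum grows quadratically in $p$ and $w_+$, and $b>0$. So $\Psi\to-\infty$ at infinity, and $\Psi$ has a maximizer. Its stationarity conditions are (2)–(3). They give $p\ge0$, then $w>0$, and then $p>0$.

We next record a comparison. Give goods not on offer the price $\infty$. Let price vectors $p,p'$ have water levels $w,w'$ defined by (2), and suppose that $p'\le\theta p$ with $\theta>1$. Then $\sum_i\nu_i(\theta w_n-p'_i)_+\ge\theta b_n>b_n$, so $w_n'<\theta w_n$. Consequently:

(∗) If $p_i'=\theta p_i$ and the demand for $i$ is positive at $p'$, then it is strictly larger at $p$.

Let $p,p'$ clear supplies $x\le x'$. If $\theta=\max_{x_i>0}p_i'/p_i$ exceeded $1$, then (∗) would give $x_i>x_i'$ for some $i$. Hence $p'\le p$. This proves uniqueness and monotonicity.

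For continuity, take supplies converging to $x\ne0$, and a good $a$ with $x_a>0$. The bounds $r_a\le1/\nu_a$ and $w_n\le p_a+b_n/\nu_a$ keep $w$ bounded. Now assign goods not on offer the price $\max_nw_n$, so that (3) holds for all goods and all prices are bounded. Every limit point solves (2)–(3) for $x$, with no spending on the goods that have $x_i=0$. Uniqueness then gives convergence of the $r_i$.

Finally, let $p'$ be the clearing prices and $p$ a feasible deviation by company $k$. If $\max_ip_i'/p_i>1$, the maximum is attained at a good of $k$, and (∗) shows that its demand exceeds its supply. So $p\ge p'$ and $w\ge w'$. Spending on the rivals does not fall, and total spending is fixed, so $k$ does not gain. ∎

### B. Proof of Lemma 2

The functions $u_j(\rho)=f(\sigma_j)-\ell_j$ are continuous on the simplex. Apply Kakutani's theorem to the map sending $\rho$ to the set of probability vectors supported on $\arg\max_ju_j(\rho)$. This yields a $\rho$ supported on its own maximizers.

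Let $a$ be the least index with $\rho_a>0$. Then $f(\sigma_a)=0$, so $-\ell_a=u_a\ge u_1=0$. Hence $\max_ju_j=0$, which is (5).

For any balanced vector, the least such index satisfies $\ell_a=f(\sigma_a)=0$, so $a=1$. ∎

### C. Proof of Lemma 3

Put $\alpha=\sqrt{g/(g+\bar\sigma^2)}$ and $\beta=\alpha\bar\sigma/g$. Then

$$\alpha\beta=\kappa,\qquad \alpha^2=1-\kappa\bar\sigma,\qquad \beta^2g=\kappa\bar\sigma,\qquad(\alpha+\beta\bar\sigma)^2=1+\bar\sigma^2/g .\tag{9}$$

We construct an increasing function $v$ that equals $\sqrt{W_j}$ at $\sigma_j$ whenever $\rho_j>0$. We then show that the capacity constraint prevents $v$ from growing slowly. Functions of $\sigma$ are defined on $(0,1]$, and identities between derivatives hold outside a finite set.

*Step 1: Functions determined by the budgets.* Define

$$F^*(\sigma)=\sum_{j:\,\sigma_j\ge\sigma}\rho_j,\qquad m(\sigma)=1-\kappa\sum_j\rho_j(\sigma_j-\sigma)_+,\qquad z^*(\sigma)=\kappa\sum_j\rho_j\Big(\frac1\sigma-\frac1{\sigma_j}\Big)_+ .$$

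Then $F^*\ge\rho_1$, $\int_0^1F^*=\bar\sigma$, and

$$m'=\kappa F^*,\qquad (z^*)'=-m'/\sigma^2,\qquad 1-m-\sigma^2z^*=f .$$

The function $m$ increases strictly from $\alpha^2$ to $1$. For each class $a$, the function $1-m-s_az^*$ has derivative $m'(s_a/\sigma^2-1)$. Hence

$$1-m(\sigma)-s_az^*(\sigma)\le f(\sigma_a),\quad\text{with equality only at }\sigma=\sigma_a.\tag{10}$$

Let $H(y)=\langle(b-y)_+\rangle$. For every $a$,

$$1-H(y)-s_ay\le\ell_a,\quad\text{with equality if }b^{(a-1)}\le y\le b^{(a)}.\tag{11}$$

Define $z(\sigma)\in[0,b^{(J)})$ by $H(z(\sigma))=m(\sigma)$, and put $D=z^*-z$. Both functions are continuous and independent of $\nu$.

Given $\sigma$, choose $a$ with $b^{(a-1)}\le z(\sigma)<b^{(a)}$. By (11), (5) and (10),

$$1-m-s_az=\ell_a\ge f(\sigma_a)\ge1-m-s_az^* .$$

So $D(\sigma)\ge0$, with equality only if $\sigma=\sigma_a$. If $\rho_j>0$, then at $\sigma=\sigma_j$ we also have

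$$1-m-s_jz\le\ell_j=f(\sigma_j)=1-m-s_jz^*,$$

so $D(\sigma_j)\le0$. Therefore

$$D\ge0,\qquad\text{and}\qquad \rho_j>0\ \Longrightarrow\ D(\sigma_j)=0,\quad b^{(j-1)}\le z(\sigma_j)<b^{(j)} .\tag{12}$$

*Step 2: Functions determined by the market.* Let $x_1<\dots<x_I$ be the positive atoms of $\nu$, with weights $\nu_i$. Since $h(y)/y$ is strictly decreasing where it is positive, $\max_nw_n>p_1>\dots>p_I$. The function $\Phi$ is an increasing bijection from $[p_I,\max_nw_n]$ to $[0,b^{(J)}]$. Define

$$P=\Phi^{-1}(z),\qquad R=h(P),\qquad F=\sum_{i:\,p_i\le P}\nu_i=\nu([R/P,\infty)).\tag{13}$$

The function $P$ is continuous and decreases strictly to $P(1)=p_I$. The function $F$ is a positive, nonincreasing, left-continuous step function.

By (2), $w_n>P$ exactly when $b_n>z$. So $h'(P)=H'(z)$, and

$$P'=z'/F,\qquad R'=m'/F .$$

Since $\Phi$ is nondecreasing and $1$-Lipschitz, $(b_n-z)_+\le(w_n-P)_+$. Averaging gives $R\ge m\ge\alpha^2$.

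Now set

$$Q=P+D/F,\qquad v=\sqrt{R+\sigma^2Q},\qquad \Lambda=FR/Q .$$

If $\rho_j>0$, then (12) shows that $Q(\sigma_j)=P(\sigma_j)$, and that $w_n>P(\sigma_j)$ exactly for the classes $j,\dots,J$. Hence

$$v(\sigma_j)^2=h(P(\sigma_j))+s_jP(\sigma_j)=W_j .\tag{14}$$

Between the jumps of $F$ we have $Q'=(z^*)'/F=-R'/\sigma^2$. It follows that

$$vv'=\sigma Q>0,\qquad \Lambda'=\frac{m'}Q+\frac{Rm'}{\sigma^2Q^2}=\frac{\kappa F^*}{(v')^2}.\tag{15}$$

A jump occurs where $P=p_i$ for some $i<I$, and there $F$ falls by $\nu_i$. Since $D\ge0$, the function $v$ can only jump upward. Moreover $\Lambda=RF^2/(PF+D)$, and at such a point

$$\frac{\partial\Lambda}{\partial F}=\frac RP\Big(1-\frac{D^2}{(PF+D)^2}\Big)\le\frac RP=x_i .$$

So $\Lambda$ falls by at most $\nu_ix_i$. Also $\Lambda>0$, and $\Lambda(1)=\nu_Ix_I$ because $D(1)=0$. Integrating $\Lambda'$ therefore gives

$$\kappa\int_0^1\frac{F^*}{(v')^2}\le\sum_i\nu_ix_i\le g .$$

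By (9), this says that

$$\int_0^1F^*\big[(\beta/v')^2-1\big]\le0 .\tag{16}$$

*Step 3: The inequality.* Write $v(\sigma)=\alpha+e(\sigma)+\int_0^\sigma v'$. Since $v\ge\alpha$ and all jumps of $v$ are upward, $e$ is nonnegative and nondecreasing. For $t>0$ let

$$\psi(t)=(t-1)+\tfrac12(t^{-2}-1)=\frac{(t-1)^2(2t+1)}{2t^2}\ge0 .$$

By (14), (16) and $F^*\ge\rho_1$,

$$\sum_j\rho_j\sqrt{W_j}-(\alpha+\beta\bar\sigma)\ \ge\ \rho_1e(1)+\int_0^1F^*(v'-\beta)\ \ge\ \rho_1\Big[e(1)+\beta\int_0^1\psi(v'/\beta)\Big].\tag{17}$$

Together with (9), this proves (7).

*Step 4: Near equality.* Suppose that $\Theta(\nu)\to1$. For each $\delta>0$ there is a constant $C_\delta$ with $|t-1|\le\delta+C_\delta\psi(t)$. So (17) gives $v'\to\beta$ in $L^1$ and $v\to\alpha+\beta\sigma$ uniformly.

By (15), $R=v(v-\sigma v')$, so $R\to\alpha^2+\kappa\sigma$ in $L^1$. Since $R$ is monotone, the convergence is also pointwise on $(0,1)$.

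Put $\sigma_{J+1}=0$. On each interval $(\sigma_{j+1},\sigma_j)$ the function $F^*$ is constant, so $R$ is convex there, with left derivative $\kappa F^*/F$. When convex functions converge to a differentiable limit, their one-sided derivatives converge too. Hence $F\to F^*$ on these intervals.

It suffices to prove the claim along a further subsequence of any given subsequence. We may thus assume that $v'\to\beta$ almost everywhere. Then, almost everywhere,

$$P=\frac{vv'}\sigma-\frac DF\ \longrightarrow\ P^*:=\beta^2+\frac\kappa\sigma-\frac D{F^*}.$$

Let $\rho_j>0$ and $y<x_j^*$. As $\sigma\uparrow\sigma_j$, (12) gives

$$\frac{\alpha^2+\kappa\sigma}{P^*(\sigma)}\to\frac{\alpha\sigma_j}\beta=x_j^*.$$

We can therefore fix $\sigma$ slightly below $\sigma_j$ such that $R(\sigma)/P(\sigma)>y$ for all late terms of the sequence. By (13),

$$\liminf\nu((y,\infty))\ge F^*(\sigma_j)=\mu^*([x_j^*,\infty)).$$

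Write $S(y)=\nu((y,\infty))$ and $S^*(y)=\mu^*((y,\infty))$. We have shown that $\liminf S\ge S^*$ pointwise. Also $\int S\le g=\int S^*$. Hence

$$\int|S-S^*|\le2\int(S^*-S)_+\to0$$

by dominated convergence. The last assertion of the lemma is the case of a constant sequence. ∎

### D. Proof of Theorem 1

A good with supply $x>0$ and price $p$ satisfies $px=h(p)\ge W_j-s_jp$. It therefore earns at least $W_j/(1+s_j/x)$, for every $j$.

Let $\tau$ be any probability vector, and put $\bar\sigma_\tau=\sum_j\tau_j\sigma_j$. Suppose that company $k$ spends the fraction $\tau_j$ of the horizon at the level $g_k\sigma_j/\bar\sigma_\tau$. By the Cauchy–Schwarz inequality,

$$\frac{K\pi_k}B\ \ge\ \sum_j\frac{\tau_jW_j}{1+\sigma_j\bar\sigma_\tau/g_k}\ \ge\ \frac{\big(\sum_j\tau_j\sqrt{W_j}\big)^2}{1+\bar\sigma_\tau^2/g_k}.\tag{18}$$

Fix any balanced $\rho$. With $\tau=\rho$ and $g_k=g$, the right side is $\Theta(\nu)$. Part 1 now follows from Lemma 3.

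If all rivals play $\mu^*$, they collect at least $(K-1)B/K$. So no deviation earns more than $B/K$, and $(\mu^*,\dots,\mu^*)$ is a Nash equilibrium.

Conversely, take a pure Nash equilibrium or a CCE. Each company expects at least $B/K$, and hence exactly $B/K$. Switching to $\mu^*$ is not profitable, so part 1 gives

$$\sum_{l\ne k}\mu_l=(K-1)\mu^*\quad\text{almost surely, for every }k.$$

Subtracting these equations shows that all $\mu_k$ coincide, so they equal $\mu^*$. This proves part 2.

In particular, all balanced vectors have the same schedule, namely the equilibrium schedule of $\Gamma_\infty$. Its largest level $g/\bar\sigma$ determines $\bar\sigma$, and then (6) determines $\rho$. So $\rho$ is unique.

At the equilibrium $\pi_k=B/K$, so (18) forces $\Theta(\mu^*)=1$. By (17), $v=\alpha+\beta\sigma$. By (15), $R=\alpha^2+\kappa\sigma$ and $Q=\beta^2+\kappa/\sigma$ outside a finite set. For $\rho_j>0$, letting $\sigma\uparrow\sigma_j$ gives

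$$P(\sigma_j)=\beta^2+\kappa/\sigma_j,\qquad R(\sigma_j)/P(\sigma_j)=x_j^* .$$

So $P(\sigma_j)$ is the price of a good with supply $x_j^*$. Its buyers were identified before (14), and $\beta^2=\kappa\bar\sigma/g$. This proves part 3. ∎

### E. Proof of Theorem 2

*Part 1.* For $\rho=(1,0,\dots,0)$ we have $f(\sigma)=(1-\sigma)^2/(1+g)$, so (5) is (8). This vector is compatible with every $T$, and Theorem 1 applies.

*Part 2.* For the given $j$, write

$$\sigma=\sigma_j<1,\qquad \ell=\ell_j,\qquad \epsilon=\frac1{KT},\qquad \theta=\frac{T-\sigma}{T-1}.$$

Let the rivals split equally, and let company 1 offer $g\sigma$ in one period and $g\theta$ in the others. Denote the prices at the supplies $g\sigma$, $g$, $g\theta$ by $p_H>q>p_L$, and the revenues by $r_H,r_0,r_L$. Suppose that the deviation is not profitable. With $u=1-r_H$, this means

$$r_0\ge1\qquad\text{and}\qquad u\ge(T-1)(r_L-1).$$

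We first show that every consumer buys at the price $q$. We have $r_0\le r_L\le\theta r_0$, and therefore $(1-\epsilon)r_0\le1$. By (2)–(3),

$$\langle\min(b,\Phi(q))\rangle=(T-1)\epsilon(r_L-r_0)\le\epsilon r_0\le\frac1{KT-1}<b^{(1)} .$$

So $\Phi(q)<b^{(1)}$, and all $w_n>q$.

With $V=\langle w\rangle$, it follows that $r_0=V-q$ and $r_L=V-p_L$. Hence $V=r_0(1+1/g)\ge1+1/g$ and $r_L=Vg\theta/(1+g\theta)$. This gives

$$u\ge u_0:=\frac{1-\sigma}{1+g\theta}.$$

Next, $p_H=(1-u)/(g\sigma)$ and $\sum_i\nu_ir_i=1$. Using also $1-\sigma-u_0=g\theta u_0$, we obtain

$$\Phi(p_H)=(1-\epsilon)(p_H-V)+1-\epsilon r_H\le(1-\epsilon)\frac{1-\sigma-u}{g\sigma}+\epsilon u\le(1-\epsilon)\frac{\theta u_0}\sigma+\epsilon u .$$

Above $p_H$ the slope of $\Phi$ is $1$, so $r_H=H(\Phi(p_H))$. By (11),

$$\ell\ge u-\sigma^2\Phi(p_H)\ge u_0\big[1-\epsilon\sigma^2-(1-\epsilon)\sigma\theta\big]\ge u_0(1-\sigma\theta).$$

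Finally, $1-\sigma\theta=(1-\sigma)(T-1-\sigma)/(T-1)$ and $1+g\theta\le(1+g)\theta$. Therefore

$$(1+g)\ell\ge(1-\sigma)^2\,\frac{T-1-\sigma}{T-\sigma}\ge(1-\sigma)^2\,\frac{T-2}{T-1},$$

contrary to the hypothesis.

*Part 3.* If $b^{(J)}\le9b^{(1)}$, then $\ell_j\ge(1-s_j)b^{(1)}$ and $1-\ell_j\le9s_jb^{(1)}$. With $\sigma=\sigma_j$, it follows that

$$\ell_j\ge\frac{1-\sigma^2}{1+8\sigma^2}=(1-\sigma)^2+\frac{2\sigma(1-\sigma)(1-2\sigma)^2}{1+8\sigma^2}\ge(1-\sigma)^2 .$$

For the budgets $(1,1,1,\omega)$ with $\omega>9$, we have $\sigma_2=1/2$ and $\ell_2=3/(3+\omega)<1/4$. Since $g=G^{\rm total}/(4T)\to0$, part 2 applies for all large $T$. ∎

### F. Proof of Theorem 3

Let the schedule have levels $x_1>\dots>x_J>0$ and weights $\rho_j>0$. Put $\sigma_j=x_j/x_1$ and $s_j=\sigma_j^2$, so that $g\sigma_j/\bar\sigma=x_j$. Define $f$ by (4). Set $\ell_j=f(\sigma_j)$ for $j\le J$, together with $\ell_{J+1}=1$ and $s_{J+1}=0$.

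Take $J$ consumers with $B_j=\ell_{j+1}-\ell_j$ and $\zeta_j=Z(s_j-s_{j+1})$, where $Z$ is large enough that all $\zeta_j\ge1$. Then

$$b_j=\frac{\ell_{j+1}-\ell_j}{s_j-s_{j+1}}.$$

The derivative of $s\mapsto f(\sqrt s)$ is $-z^*(\sqrt s)$, with $z^*$ as in Appendix C. So this function is strictly decreasing and strictly convex on $[0,1]$. Also $f(0)=\kappa\bar\sigma<1=\ell_{J+1}$. Hence $0<b_1<\dots<b_J$.

The population thus has exactly the class data $(s_j,\ell_j)$, and (5) holds with equality throughout. ∎

### G. Proof of Theorem 4

Restrict each company to allocations that exhaust its capacity. By Lemma 1 and Glicksberg's theorem, this game has a mixed Nash equilibrium. Adding unused capacity never raises the rivals' revenue, again by Lemma 1. So this is also an equilibrium of $\Gamma_T$.

Put $\tau_j=\lfloor T\rho_j\rfloor/T$ for $j\ge2$, and let $\tau_1$ take the remaining mass. Then $\tau_j\ge(1-C/T)\rho_j$ for a constant $C$, and $\bar\sigma_\tau\to\bar\sigma$. The schedule used in (18) is feasible in $\Gamma_T$ and converges to $\mu^*$.

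Let $\nu^{(k)}$ be the random pooled schedule obtained when company $k$ deviates from the CCE to this schedule. By (18), the deviation earns at least $c_T\Theta(\nu^{(k)})B/K$, where $c_T\to1$ is deterministic. Summing the equilibrium conditions over $k$ gives

$$c_T\sum_k\mathbb E\,\Theta(\nu^{(k)})\le K.$$

Since $\Theta\ge1$, each $\Theta(\nu^{(k)})$ tends to $1$ in probability. By Lemma 3, $\operatorname{dist}(\nu^{(k)},\mu^*)\to0$ in probability.

Let $\Delta_l(y)=\mu_l((y,\infty))-\mu^*((y,\infty))$. We have shown that $\|\sum_{l\ne k}\Delta_l\|_1\to0$ in probability for every $k$. Summing over $k$ gives the same for $\sum_l\Delta_l$, and subtracting gives it for each $\Delta_k$. Since $\|\Delta_k\|_1\le2g$, the expectations converge as well. ∎

### H. Proof of Theorem 5

We have $\bar\sigma\ge\sigma_J\ge N^{-1/2}$, which gives the upper bound.

For sharpness, give $N-1$ consumers the budget $1$ and let the last budget tend to infinity. Then $\sigma_2=N^{-1/2}$ and $\ell_2\to0$. By (5), $\kappa\rho_1(1-\sigma_2)^2\le\ell_2$, while $\kappa\ge\sigma_2/(1+g)$. Hence $\rho_1\to0$ and $\bar\sigma\to N^{-1/2}$. ∎

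### I. Proof of Theorem 6

The pooled schedule has mean at most $g$. So the guarantee follows from (7) and from (18) with $\tau=\rho$. Using $\sum_k(g_k-g)=0$, one finds

$$B-\sum_k\underline\pi_k=\frac BK\sum_k\frac{\bar\sigma^2(g_k-g)^2}{g\,(g+\bar\sigma^2)(g_k+\bar\sigma^2)}\le\eta B .$$

Whenever each rival $l$ earns at least $\underline\pi_l$, company $k$ therefore earns at most $\underline\pi_k+\eta B$. This is the case after any deviation by $k$ from $(\mu_l^*)_l$, and at any Nash equilibrium. Both remaining claims follow. ∎
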